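# Minimax Regret with Biased Information Sources of Input-dependent Fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

When fidelity depends on the input, an optimizer gains by querying each input through the source that is most precise there. If each source also has an unknown constant offset, the sources must be calibrated against one another, and calibration costs regret. We determine this cost for a finite input set, an arbitrary objective with values in $[-1,1]$, and Gaussian noise of known variance. For every fidelity profile whose usable input–source pairs form a connected graph, and every horizon $T$, the minimax cumulative regret lies between $T\epsilon_T/32$ and $CT\epsilon_T+2M$. Here $C$ is an absolute constant, $M$ counts the usable pairs, and $\epsilon_T$ is defined through effective resistances. No logarithmic factor separates the bounds. For two sources we obtain a closed form that is tight up to absolute constants. For sources on a grid whose noise grows as a power of distance, every regret exponent strictly between $1/2$ and $2/3$ occurs over a polynomially long range of horizons.

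## 1 INTRODUCTION

Bayesian Optimization (BO) searches for the maximum of an expensive function by choosing evaluations one at a time. In Multi-Fidelity BO (MFBO), the evaluations come from several approximations, called information sources [Kandasamy et al., 2016, Poloczek et al., 2017].

Fan et al. [2024] let the noise level $\delta_j(x)$ of source $j$ vary with the input $x$, as it does for a learned model that is reliable only near its training data. Their acquisition function sends each query to the locally most precise source. For unbiased sources, they state a regret bound that scales with the largest noise level. Their Appendix G adds a bias to each source and reports an experiment with constant biases, but gives no guarantee.

We ask for the best guarantee that this extension admits. A constant offset looks harmless, since it moves no source's maximizer. However, two promising inputs may be measured well only by different sources. The learner must then either use a noisy source at one of them or calibrate the sources at other inputs, which may be far from optimal.

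We study finite input sets with known Gaussian noise levels, in the worst case over bounded objectives and constant offsets. We make three contributions.

1. We determine the minimax cumulative regret for every connected fidelity profile and every horizon, up to an absolute constant and an additive term of one query per usable input–source pair.
2. For the upper bound, we construct an adaptive estimator whose posterior error is small at all inputs at once, without the cost of a union bound.
3. We evaluate the rate for two sources and for sources on a grid. In one example with $K$ inputs, unknown offsets raise the regret from $\sqrt{KT}$ to $K^{2/5}T^{3/5}$ for $K\log^2K\le T\le K^{8/3}$.

## 2 BACKGROUND

### 2.1 MULTI-FIDELITY OPTIMIZATION WITH BIASED SOURCES

Let $\mathcal X$ be a set of $K\ge2$ inputs and $\mathcal J$ a finite set of sources. The *fidelity profile* consists of noise levels $\delta_j(x)\in(0,\infty]$. A pair $(x,j)$ is *usable* if its noise level is finite, and $M$ is the number of usable pairs. Querying a usable pair returns

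$$Y=f(x)+b_j+\delta_j(x)\zeta,$$

where $\zeta$ is a fresh standard normal variable. The objective $f:\mathcal X\to[-1,1]$ and the offsets $b_j\in\mathbb R$ are unknown. The regret and the minimax regret are

$$R_T=\sum_{t=1}^T\big(\max f-f(x_t)\big),\qquad R_T^*=\inf_{\text{policies}}\ \sup_{f,b}\ \mathbb E R_T .$$

Policies may be randomized. The letter $C$ denotes absolute constants that may change from line to line.

### 2.2 EFFECTIVE RESISTANCE

The usable pairs are the edges of a bipartite graph on $V=\mathcal X\cup\mathcal J$. Set $\theta_x=f(x)$ and $\theta_j=-b_j$. A query then measures the difference $\theta_x-\theta_j$.

For conductances $c_{yy'}\ge0$ on unordered pairs of vertices, define

$$\mathcal E_c(g)=\sum_{\{y,y'\}}c_{yy'}(g_y-g_{y'})^2,\qquad \mathrm{Res}_c(y,y')=\sup_{g:\,g_y\ne g_{y'}}\frac{(g_y-g_{y'})^2}{\mathcal E_c(g)}.$$

Resistance satisfies the triangle inequality [Lyons and Peres, 2016]. An *allocation* $n$ assigns $n_{xj}\ge0$ queries to each usable pair, and we identify it with the conductances $n_{xj}/\delta_j(x)^2$. The least-squares estimate of $f(x)-f(x')$ then has variance $\mathrm{Res}_n(x,x')$, as in the theory of block designs [Tjur, 1991].

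### 2.3 RELATED WORK

Kirschner and Krause [2018] study bandits with input-dependent noise. Bhat et al. [2026] study several unbiased sources with unknown variances. Kirschner and Krause [2021] remove an additive bias by taking differences of evaluations.

Our model is an instance of linear partial monitoring. The rates $\sqrt T$ and $T^{2/3}$ appear in the classification of finite games [Bartók et al., 2014] and, up to logarithms, of finite linear games [Kirschner et al., 2020]. Those results fix the game and do not determine how regret depends on it. The general upper and lower bounds of Foster et al. [2021] differ by an estimation complexity, which here grows with $K$.

The closest result that we know is due to Gaucher et al. [2022]. For linear bandits with one bias parameter, they prove a bound of order $T^{2/3}\log^{1/3}T$ with a design-dependent constant. They match it up to the logarithm on certain action sets. In our model the bounds cover any number of offsets, each individual profile, and the horizons before the limiting rate takes over.

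We use phased elimination [Auer and Ortner, 2010] and designs priced by regret [Wagenmaker et al., 2021]. Such designs usually pay for a union bound [Fiez et al., 2019] or a Gaussian width [Katz-Samuels et al., 2020]. Maiti et al. [2026] show that fixed designs must pay the width. For unrelated arms, the logarithm was removed by Even-Dar et al. [2002] in identification and by Audibert and Bubeck [2009] in regret.

Our proof also borrows chaining and greedy partitions from Talagrand [2005], the distinction between doubling and non-doubling scales from David and Mattila [2000], and the standard martingale of harmonic averages of a Gaussian free field.

## 3 METHOD

### 3.1 PRICING THE QUERIES

Give each query at $x$ a price $\kappa_x>0$. For $S\subseteq\mathcal X$, let

$$\rho_\kappa(S)=\inf\Big\{\sum_{x,j}\kappa_xn_{xj}\ :\ \mathrm{Res}_n(x,x')\le1\text{ for all }x,x'\in S\Big\}.\tag{1}$$

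Let $\kappa(S,\epsilon)$ be the price that equals $\epsilon$ on $S$ and $1$ elsewhere. Define

$$\Psi(\epsilon)=\max_{S\subseteq\mathcal X}\rho_{\kappa(S,\epsilon)}(S),\qquad \epsilon_T=\max\{\epsilon\in(0,1]:T\epsilon^3\le\Psi(\epsilon)\}.\tag{2}$$

If $S$ is the set of inputs within $\epsilon$ of the optimum, comparing them to accuracy $\epsilon$ can cost regret $\Psi(\epsilon)/\epsilon^2$. Leaving them unresolved costs $T\epsilon$, and $\epsilon_T$ balances the two. Comparing prices gives

$$\Psi(\epsilon)\le\Psi(\epsilon')\le(\epsilon'/\epsilon)\Psi(\epsilon)\qquad(\epsilon\le\epsilon').\tag{3}$$

On a connected graph $0<\Psi<\infty$, so (3) shows that $\Psi$ is continuous and $\epsilon_T$ exists.

### 3.2 FRACTIONAL QUERIES AND COMPARISONS

The partial sums of the answers at $(x,j)$ are the values at integer times of a Brownian motion with drift $\theta_x-\theta_j$ and known variance. The learner can fill in the path with independent Brownian bridges, whose law does not involve the drift. Reading the next stretch of length $c\,\delta_j(x)^2$ gives a fresh measurement with variance $1/c$, that is, with *precision* $c$. We call the length read the *effort*. The number of real queries at a pair is its total effort rounded up. In the upper bound, "data" means the readings made so far.

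Fix prices, give the edge $(x,j)$ length $\sqrt{\kappa_x}\,\delta_j(x)$, and let $d$ be the shortest-path metric on $V$. To *compare* $y$ and $y'$ with precision $c$, follow a fixed shortest path, read each edge of length $\ell$ with precision $c\,d(y,y')/\ell$, and add the signed readings. This measures $\theta_y-\theta_{y'}$ with variance $1/c$ at price $c\,d(y,y')^2$.

A *design* $c$ assigns a precision to every pair of vertices and costs $\sum c_{yy'}d(y,y')^2$. We may use designs in place of allocations in (1). An allocation is a design of no greater cost. Conversely, routing a design along shortest paths preserves its cost and, by Cauchy–Schwarz, does not decrease $\mathcal E$.

### 3.3 ELIMINATION WITH SELECTIVE REMEASUREMENT

Algorithm 1 in Appendix A eliminates inputs in phases and treats queries at surviving inputs as cheap. A poor input that survives by luck could attract most of the next phase's queries, so each phase must be accurate at every input. A union bound would cost a logarithmic factor.

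Instead, we split the estimation error into increments along a hierarchy of clusters, and remeasure a cluster only when the posterior indicates a large increment. This works for every finitely supported prior. A minimax theorem then gives one policy for all objectives and offsets.

## 4 THEORETICAL RESULTS

**Assumption 4.1.** *The noise levels are known, and the graph of usable pairs is connected.*

We first state the estimation result. Norms $\|\cdot\|_p$ are taken over the prior and the noise.

**Proposition 4.2.** *Under Assumption 4.1, fix prices $\kappa$, a set $S\subseteq\mathcal X$, a point $o\in S$, an accuracy $\eta>0$, and a finitely supported prior on $\theta$. There is an adaptive procedure that stops almost surely and estimates $\theta_x-\theta_o$ for all $x\in S$, with errors $e_x$ such that:*

1. *$\mathbb E[e_x^4\mid\text{data}]\le\eta^4$ for every $x\in S$, almost surely;*
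2. *$\mathbb E[e_x^4\mid\theta]\le\eta^4$ for every $x\in S$, almost surely;*
3. *the total efforts $n_x$ at the inputs satisfy $\sum_{x\in\mathcal X}\kappa_x\|n_x\|_2\le C\rho_\kappa(S)/\eta^2$.*

Part 1 controls the error at any input selected from the data. Part 2 controls it at the true maximizer.

**Theorem 4.3.** *Under Assumption 4.1, for every $T\ge1$,*

$$\max\Big\{\frac{T\epsilon_T}{32},\ \min\{T,\lfloor K/2\rfloor\}\Big\}\ \le\ R_T^*\ \le\ C\,T\epsilon_T+2M .$$

Since $M\le K|\mathcal J|$, a bounded number of sources gives $R_T^*\asymp\min\{T,K+T\epsilon_T\}$ at every horizon. The lower bound also holds when the noise levels must be learned. The proofs are in Appendix B.

Always using the locally best source cannot attain this rate. Suppose a policy queries each $x$ through a fixed source $j(x)$, where $j(\cdot)$ is not constant. Let $f$ be $1$ on the inputs of one of these sources and $-1$ elsewhere. Offsets can make every observation have mean zero under both $f$ and $-f$. The two regrets sum to $2T$, so one has expectation at least $T$. Equation (14) of Fan et al. [2024] selects sources in this way when the noise levels are known and the best source is unique at each input but varies across inputs.

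## 5 EXAMPLES

### 5.1 TWO SOURCES

For $\mathcal J=\{1,2\}$, set

$$\Sigma=\sum_x\min_j\delta_j(x)^2,\qquad D_{\rm pair}=\max_{x\ne x'}\min_j\big(\delta_j(x)+\delta_j(x')\big),\qquad D_{\rm cal}=\min_x\big(\delta_1(x)+\delta_2(x)\big).$$

**Corollary 5.1.** *Under Assumption 4.1, up to absolute constants,*

$$R_T^*\asymp\min\Big\{T,\ K+\sqrt{\Sigma T}+\min\big\{D_{\rm pair}\sqrt T,\ (D_{\rm cal}T)^{2/3}\big\}\Big\}.$$

The inner minimum is the choice between comparing two inputs through a common source and calibrating the sources at a third input.

### 5.2 SOURCES THAT DEGRADE WITH DISTANCE

Index both inputs and sources by $\{1,\dots,m\}^k$, where $m\ge2$ is a power of two, so that $K=m^k$. Let $\delta_j(x)=(1+\|x-j\|_\infty)^\alpha$. The best source has unit noise at every input. With known offsets, the minimax regret for $T\ge K$ is therefore the usual $\Theta(\sqrt{KT})$.

**Corollary 5.2.** *Let $k\ge3$, $\alpha\ge1$ and $T\ge K\log^2K$. Up to constants depending only on $k$ and $\alpha$, we have $R_T^*\asymp\sqrt{KT}$ if $2\alpha<k$. If $2\alpha>k$, then*

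$$R_T^*\asymp\min\big\{K^{1-\vartheta}T^{\vartheta},\ m^\alpha\sqrt T\big\},\qquad \vartheta=\frac{4\alpha-2-k}{6\alpha-4-k}.$$

The first term is the smaller one for $T\le m^{6\alpha-4}$. As $\alpha$ ranges over $(k/2,\infty)$, the exponent $\vartheta$ takes every value in $(1/2,2/3)$. The example in the introduction has $k=3$ and $\alpha=2$.

## 6 CONCLUSION

For finite input sets and known Gaussian noise, (2) determines the best worst-case regret in the presence of constant source offsets, up to an absolute constant and the additive term $2M$. We do not show that this term is necessary when there are many sources. The upper bound gives a large constant and no efficient algorithm. The lower bound concerns the worst objective, and the regret averaged over a particular Gaussian process prior can be smaller.

# Appendix

## A THE ELIMINATION ALGORITHM

**Algorithm 1** takes a horizon $T$ and a finitely supported prior. Set $I=\lceil\log_2(1/\epsilon_T)\rceil$ and $A_0=\mathcal X$. For $i=0,\dots,I$:

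1. Set $\gamma_i=2^{-i}$ and $\eta_i=\gamma_i2^{-(I-i)/3}$.
2. Apply Proposition 4.2 to $A_i$ with prices $\kappa(A_i,\gamma_i)$, accuracy $\eta_i$, and the current posterior as prior. Call the estimates $\tilde\theta_x$.
3. Let $\hat x_i$ maximize $\tilde\theta$, and set $A_{i+1}=\{x\in A_i:\tilde\theta_x\ge\tilde\theta_{\hat x_i}-\gamma_i\}$.

Then query $\hat x_I$ in all remaining rounds. The run is cut off after $T$ real queries.

## B PROOFS

### B.1 LOCAL DESIGNS

Fix prices and write $\rho=\rho_\kappa$. For a design $c$, define a measure on $V$ by $\lambda(\{y\})=\sum_{y'}c_{yy'}d(y,y')^2$. Its total mass is twice the cost of $c$. Write $B(z,r)$ for a closed ball in $V$ and $\lambda(z,r)$ for its mass.

**Lemma B.1.** *Suppose $\mathrm{Res}_c\le1$ on $S$. Let $o,z\in S$ and $r>0$.*

*(a) If $d(z,o)\ge r$, then $\lambda(z,r)\ge r^2$.*

*(b) If $d(z,o)\ge2r$, then $\rho(S\cap B(z,r))\le20\lambda(z,2r)$.*

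*Proof.* (a) The function $g=(1-d(z,\cdot)/r)_+$ gives $1\le\mathcal E_c(g)\le\lambda(z,r)/r^2$.

(b) Keep the pairs of $c$ that have an endpoint in $B(z,2r)$. Also join each $y\ne z$ in this ball to $z$ with conductance $\lambda(\{y\})/r^2$. The resulting design $c'$ costs at most $5\lambda(z,2r)$.

Let $\chi=\min\{1,(2-d(z,\cdot)/r)_+\}$, and let $g_z=0$. For a kept pair with $y$ in the ball,

$$(\chi_yg_y-\chi_{y'}g_{y'})^2\le2g_y^2\,d(y,y')^2/r^2+2(g_y-g_{y'})^2 .$$

The left side vanishes on all other pairs, so $\mathcal E_c(\chi g)\le2\mathcal E_{c'}(g)$. For $x\in S\cap B(z,r)$ we have $\chi_x=1$ and $\chi_o=0$, hence $g_x^2\le\mathcal E_c(\chi g)$. Thus $\mathrm{Res}_{c'}(x,z)\le2$, and $4c'$ is feasible. ∎

If $|S|\ge2$ and the points of $S$ are at distance at least $r$ from one another, part (a) applied to disjoint balls of radius $r/3$ gives

$$\rho(S)\ge|S|r^2/18.\tag{4}$$

**The hierarchy.** Given $|S|\ge2$ and $o\in S$, fix a feasible design $c$ that is positive on all pairs and costs at most $2\rho(S)$. Then $\Lambda:=\lambda(V)\le4\rho(S)$.

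Let $r_l=100^l$. Let $d_{\min}$ be the least positive distance in $V$, and let $l_0$ be the largest integer with $10r_{l_0}<d_{\min}$. The *cells* of level $l_0$ are the singletons of $S$, each its own center.

To form level $l$, scan the centers of level $l-1$ in decreasing order of $\lambda(\cdot,r_l/5)$. Attach a center and its cell to an already promoted center within distance $r_l$, if one exists. Otherwise promote it to be the center of a new cell. Stop at a level with $r_l\ge\operatorname{diam}V$, which has a single cell. Cells of different levels count as distinct.

Write $z_u$, $r_u$ and $u^+$ for the center, scale and parent of a cell $u$. Then $u\subseteq B(z_u,2r_u)$, and centers of the same level are more than $r_u$ apart. Above level $l_0$, each $x\in u$ is within $r_u/50$ of its previous center. The scanning order therefore gives

$$\lambda(z_u,r_u/5)\ge\lambda(x,r_u/10)\qquad(x\in u),\tag{5}$$

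which also holds trivially at level $l_0$.

Put $N_u=B(z_u,10r_u)$, so that $N_u\subseteq N_{u^+}$. If $o\in N_u$, set $\tau(u)=0$. Otherwise let $g_u$ minimize $\mathcal E_c$ among functions equal to $1$ on $N_u$ and $0$ at $o$, and set $\tau(u)=1/\mathcal E_c(g_u)$. Enlarging $N_u$ cannot increase $\tau$. The top cell has $\tau=0$, and a bottom cell $\{x\}$ has $\tau=\mathrm{Res}_c(x,o)\le1$.

For $s>0$, let $\mathcal L_s$ be the family of cells with $\tau(u^+)<s\le\tau(u)$. These cells are disjoint.

**Lemma B.2.** *For every $s>0$, $\ \sum_{u\in\mathcal L_s}(\rho(u)+r_u^2)\le C\rho(S)$.*

*Proof.* Call a cell *deep* if $\tau\ge s$. Every point of a deep cell $v$ is farther than $8r_v$ from $o$, so Lemma B.1 applies there. Inclusion of the neighborhoods gives the following fact.

> (∗) If $w$ is deep, $x\in S$ and $d(x,z_w)\le5r_w$, then all cells containing $x$ below the level of $w$ are deep.

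Let $\Gamma=16\cdot10^8$. Call $x\in S$ *regular at level $l$* if $\lambda(x,10r_l)\le\Gamma\lambda(x,r_l/1000)$. Call a cell $v$ *tame* if some point $x_v$ that is regular at its level satisfies $d(x_v,v)\le r_v/20$. Bottom cells are tame.

Descend from each cell of $\mathcal L_s$, stopping on every branch at the first tame cell. Let $\mathcal G$ consist of the cells where we stop, and $\mathcal B$ of the non-tame cells visited.

*Step 1: the cells of $\mathcal G$.* Put $O_v=B(x_v,r_v/1000)$. By Lemma B.1 and regularity,

$$\rho(v)+r_v^2\le21\lambda(z_v,4r_v)\le21\Gamma\lambda(O_v).$$

We claim that each $y\in V$ lies in at most $2\Gamma$ of the balls $O_v$. If $y\in O_v$, then (5) and regularity give

$$\lambda(z_v,r_v/5)\ge\lambda(O_v)\ge\lambda(y,3r_v)/\Gamma>0 .$$

Within one level, the balls $B(z_v,r_v/5)$ are disjoint and lie in $B(y,3r_v)$. Each level therefore contributes at most $\Gamma$ cells.

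Now take $v\in\mathcal G$ of lowest level with $y\in O_v$. Suppose $y\in O_w$ for some $w\in\mathcal G$ of a higher level $l$. Then $d(x_w,v)\le r_w/20$, so the level-$l$ ancestor of $v$ is tame. It is not deep, since otherwise the descent would have stopped before $v$. By (∗), the level-$(l-1)$ cell containing $v$ is deep. These two facts determine $l$, which proves the claim. Hence

$$\sum_{v\in\mathcal G}(\rho(v)+r_v^2)\le C\Lambda.\tag{6}$$

*Step 2: the cells of $\mathcal B$.* Write $\Theta_l(x)=\lambda(x,10r_l)/r_l^2$. If $x$ lies in a deep cell, Lemma B.1(a) gives $\Theta_l(x)\ge1$ for every integer $l$ up to that cell's level. If the level-$l$ cell of $x$ is in $\mathcal B$, then $x$ is not regular at level $l$, so $\Theta_l(x)\ge16\Theta_{l-2}(x)$. Thus, if the cells of $x$ at the $h$ consecutive levels ending at $l$ are in $\mathcal B$,

$$\lambda(x,10r_l)\ge4^hr_l^2.\tag{7}$$

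For $v\in\mathcal B$ of level $l$, let $W_v(i)=B(z_v,(2-2^{-i})r_l/5)$. Let $i(v)$ be the largest integer $i\ge0$ with $\lambda(W_v(i))\ge4^ir_{l-1}^2$. Lemma B.1(a) shows that $i=0$ qualifies. If $v$ is the $h$-th cell above some cell of $\mathcal G$, then (5) and (7) give $i(v)\ge h-1$.

Fix $i$ and consider the balls $W_v(i)$ with $i(v)=i$. Those of one level are disjoint. Suppose $W_v(i)$ meets $W_w(i)$, where $v$ and $w$ have levels $l<l'$. By (∗), the ancestors of $v$ below level $l'$ are deep, and hence lie in $\mathcal B$.

Put $l''=l'-i-2$. If $l''\ge l$, then $B(z_v,10r_{l''})\subseteq W_w(i+1)$, because $11r_{l''}\le2^{-i}r_{l'}/10$. By (7) and the maximality of $i(w)$,

$$4^{\,l''-l+1}r_{l''}^2<4^{i+1}r_{l'-1}^2=(4\cdot10^4)^{i+1}r_{l''}^2<4^{8(i+1)}r_{l''}^2 .$$

Therefore $l'-l<9(i+1)$, and this also holds when $l''<l$. The balls thus overlap at most $9(i+1)$ times, which gives

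$$\sum_{v\in\mathcal B}2^{i(v)}r_v^2\le10^4\sum_{i\ge0}2^{-i}\,9(i+1)\Lambda\le C\Lambda.\tag{8}$$

*Step 3: assembling designs.* Fix $u\in\mathcal L_s$. For each $v\in\mathcal G$ reached from $u$, take a feasible design for $v$ of cost at most $\rho(v)+r_v^2$. Join the center of each visited cell $v\ne u$ to its parent's center, when these differ. Use conductance $1$ if $v\in\mathcal G$ and $2^{i(v)}$ if $v\in\mathcal B$. Each such link has length at most $100r_v$.

In the sum of these designs, every point of $u$ has resistance at most $1+1+\sum_{h\ge1}2^{1-h}=4$ to $z_u$. Eight times this sum is feasible for $u$. Since $\mathcal L_s\subseteq\mathcal G\cup\mathcal B$, the lemma follows from (6) and (8). ∎

### B.2 PROOF OF PROPOSITION 4.2

The case $|S|=1$ is trivial. For a probability measure $\nu$ on $V$, write $g(\nu)=\sum_y\nu(y)g_y$. Let $[y]$ be the point mass at $y$.

**Splitting the error.** Running the design $c$ of the hierarchy gives a least-squares estimate $\hat\theta=\theta-\theta_o+\xi$. Here $\xi$ is centered Gaussian and $\xi_o=0$. Its covariance off $o$ is $\mathbf L^{-1}$, where $\mathbf L$ is the Laplacian of $c$ with row and column $o$ deleted.

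If $o\in N_u$, let $\mu_u=[o]$. Otherwise let $\mu_u=\tau(u)\mathbf Lg_u$. This is supported on $N_u$ because $g_u$ is harmonic off $N_u\cup\{o\}$. It is nonnegative by the maximum principle, and its mass is $\tau(u)\mathcal E_c(g_u)=1$. In both cases,

$$\operatorname{Cov}(\xi(\mu_u),\xi_y)=\tau(u)\qquad(y\in N_u).$$

Along a branch of the hierarchy, $\xi(\mu_u)$ therefore has independent increments, whose variances are the increments of $\tau$. In particular, nested cells with equal $\tau$ have equal measures.

Choose an integer $Q\ge0$ such that $2^{-Q}$ is at most half the least gap between distinct values of $\tau$. Put $\bar\tau=2^{-Q}\lfloor2^Q\tau\rfloor$. For $x\in S$, let $\mu_x(s)$ be the piecewise linear path that equals $\mu_u$ at time $\bar\tau(u)$ for every cell $u\ni x$. It runs from $[o]$ to $[x]$, and

$$\operatorname{Var}\big(\xi(\mu_x(s))-\xi(\mu_x(s'))\big)\le2|s-s'|.\tag{9}$$

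A *checkpoint* is a multiple of $2^{-Q}$ in $(0,1]$. It has *depth* $q$ if it is an odd multiple of $2^{-q}$. If $s$ is a checkpoint and $x\in u\in\mathcal L_s$, the path up to time $s$ depends only on $u$. Moreover, $\mu_x(s-2^{-Q})$ is supported on $N_{u^+}$.

**Tasks.** A task $\omega=(S,\nu,\sigma)$ asks for $\theta_x-\theta(\nu)$, $x\in S$, at noise scale $\sigma$. Its size is

$$|\omega|=\rho(S)+\max_{x\in S,\ y\in\operatorname{supp}\nu}d(x,y)^2+d_{\min}^2 .$$

Each task has its own fixed point $o$, design and hierarchy. To *perform* it, first run $c/\sigma^2$, obtaining $\hat\theta=\theta-\theta_o+\sigma\xi$. Then compare $o$ with each $y$ at precision $\nu(y)/\sigma^2$, and average with weights $\nu$. This gives a reading

$$Y_0=\theta_o-\theta(\nu)+\sigma Z_0,$$

where $Z_0$ is centered Gaussian with variance at most $1$. The efforts are deterministic, and their total price is at most $2|\omega|/\sigma^2$. If $S=\{o\}$, omit the design and hierarchy, and set $\hat\theta_o=0$.

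A task has the following subtasks, each with a depth and a *test variable*.

- The *repeat* $(S,\nu,\sigma/4)$ has depth $0$ and test variable $Z_0$.
- For each checkpoint $s$ of depth $q$ and each $u\in\mathcal L_s$, take any $x\in u$. The subtask $(u,\mu_x(s-2^{-Q}),2^{-q-2}\sigma)$ has depth $q$ and test variable $\xi(\mu_x(s))-\xi(\mu_x(s-2^{-q}))$.

At most $2^{q+1}$ subtasks of depth $q$ contain a given $x$. By (9), depth-$q$ test variables have variance at most $2^{1-q}$. By Lemma B.2 and $d_{\min}\le1000r_u$, the sizes of all depth-$q$ subtasks sum to at most $C2^q|\omega|$.

Start from the root task $(S,[o],\sigma_0)$, whose size is at most $C\rho(S)$ by (4) applied to pairs. This defines a deterministic infinite tree of tasks. For the analysis, draw the noises of all tasks in advance, independently of one another and of $\theta$.

**The procedure.** Perform the root. Whenever a performed task has an unperformed subtask whose depth $q$ and test variable $Z$ satisfy

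$$\mathbb E[Z^4\mid\text{data}]>a^42^{-q},\tag{10}$$

perform the first such subtask in a fixed enumeration. Stop when there is none. The absolute constant $a$ is chosen next.

**Part 3 and termination.** A test variable is independent of the data gathered before its parent task is performed. Condition on those data and apply Doob's inequality to the martingale $\mathbb E[Z^{32}\mid\text{data}]$. By Jensen's inequality, (10) ever occurs with conditional probability at most

$$\frac{\mathbb EZ^{32}}{a^{32}2^{-8q}}\le Ca^{-32}2^{-8q}=:p_q .$$

The probability $P_\omega$ of performing $\omega$ is thus at most the product of the $p_q$ along its ancestry. From one generation of tasks to the next, $\sum\sqrt{P_\omega}\,|\omega|/\sigma_\omega^2$ is multiplied by at most

$$\sum_{q\ge0}C2^q\,4^{q+2}\sqrt{p_q}\le Ca^{-16}.$$

Choose $a$ so that this is at most $1/2$. Then

$$\sum_\omega\sqrt{P_\omega}\,|\omega|/\sigma_\omega^2\le C\rho(S)/\sigma_0^2 .$$

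Since $|\omega|/\sigma_\omega^2\ge d_{\min}^2/\sigma_0^2$, we have $\sum_\omega P_\omega<\infty$, so the procedure stops almost surely. The effort $n_x$ is a sum of deterministic efforts multiplied by indicators of performed tasks. Minkowski's inequality gives $\sum_x\kappa_x\|n_x\|_2\le C\rho(S)/\sigma_0^2$.

**The estimates.** Define the estimate of a performed task at $x$ recursively. List its subtasks containing $x$, with the repeat first and the others in increasing order of checkpoint.

- If none was performed, use $Y_0+\hat\theta_x$.
- If the repeat was performed, use its estimate.
- Otherwise let $(u,\nu',\sigma')$ be the first performed subtask in the list. Use $Y_0+\hat\theta(\nu')$ plus that subtask's estimate.

In these cases the task itself contributes the error $\sigma(Z_0+\xi_x)$, zero, and $\sigma(Z_0+\xi(\nu'))$, respectively. Each $\xi$ term has the form $\xi(\mu_x(s'))$, where no listed subtask with checkpoint at most $s'$ was performed. Remove the nonzero binary digits of $s'$ one at a time, starting with the last. This writes $\xi(\mu_x(s'))$ as a telescoping sum of test variables of unperformed subtasks containing $x$, with at most one of each depth.

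**Part 1.** The data determine which test variables occur, and all of them fail (10) at termination. By conditional Minkowski, a task contributes posterior $L^4$ norm at most $a\sigma(1+\sum_q2^{-q/4})\le8a\sigma$. The scales shrink by a factor of at least $4$ along the recursion, so the total is at most $11a\sigma_0$.

**Part 2.** Fix $x$. For a task $\omega$ containing $x$, let $H_\omega=2\sum_q\max|Z|$, where the maximum is over the test variables of its depth-$q$ subtasks containing $x$. The task contributes at most $\sigma_\omega H_\omega$ in absolute value, and

$$\|H_\omega\|_4\le2\sum_q\big(2^{q+1}\cdot3\cdot4^{1-q}\big)^{1/4}\le C .$$

The recursion uses at most one task from each generation. Hence $|e_x|$ is at most the sum over generations of $\max_{\omega\ni x}\sigma_\omega H_\omega$. This bound depends only on the noises drawn in advance, so it is independent of $\theta$.

From one generation to the next, $\sum_{\omega\ni x}\sigma_\omega^4$ is multiplied by at most $\sum_q2^{q+1}2^{-4q-8}<1/16$. The bound therefore has $L^4$ norm at most $C\sigma_0$. Taking $\sigma_0=\eta/C$ for a large enough $C$ proves all three parts. ∎

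### B.3 PROOF OF THEOREM 4.3

**Lower bounds.** Fix a policy, put $\epsilon=\epsilon_T$, and let $S$ attain $\Psi(\epsilon)$. Let $\theta^0$ have $f=1/2$ on $S$, $f=-1/2$ elsewhere, and zero offsets. Let $n$ be the expected allocation under $\theta^0$. We may assume that the expected regret under $\theta^0$ is at most $T\epsilon$. Then $n$ has price at most $2T\epsilon$ under $\kappa(S,\epsilon)$.

By (1) and (2), some $x,x'\in S$ satisfy

$$\mathrm{Res}_n(x,x')\ge\frac{\Psi(\epsilon)}{2T\epsilon}\ge\frac{\epsilon^2}{2}.$$

So there is a $g$ with $g_x=1$, $g_{x'}=-1$ and $\mathcal E_n(g)\le8/\epsilon^2$. By truncation we may take $|g|\le1$. The parameters $\theta^\pm=\theta^0\pm\epsilon g/8$ are then admissible, and the chain rule gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)=\tfrac12(\epsilon/8)^2\mathcal E_n(g)\le1/16 .$$

At every input, the regrets under $\theta^+$ and $\theta^-$ sum to at least $\epsilon/4$. For one sign, the queries therefore have total regret at least $T\epsilon/8$ with $\mathbb P_0$-probability at least $1/2$. By Pinsker's inequality, this event has probability at least $1/4$ under that sign. The expected regret there is at least $T\epsilon/32$.

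For the other bound, take zero offsets and let $f$ be $1$ at a uniformly random input and $-1$ elsewhere. Until that input is queried, the run can be coupled with the run for $f\equiv-1$. The first $\min\{T,\lfloor K/2\rfloor\}$ queries all miss it with probability at least $1/2$, and each miss costs $2$.

**Upper bound for a prior.** If $\epsilon_T=1$, use $R_T\le2T$. Otherwise $T\epsilon_T^3=\Psi(\epsilon_T)$ and $\epsilon_T/2\le\gamma_I\le\epsilon_T$.

Consider Algorithm 1 with all phases run to completion. Let $x_i^*$ maximize $f$ on $A_i$, with ties broken in a fixed order, and put $f_i^*=f(x_i^*)$. Let $n_{i,x}$ and $e^i_x$ be the efforts and errors of phase $i$. Since $\hat x_I$ belongs to every $A_i$, and rounding adds at most one query per pair,

$$R_T\le T\big(\max f-f(\hat x_I)\big)+\sum_{i=0}^I\sum_xn_{i,x}\big(f_i^*-f(x)\big)_++2M.\tag{11}$$

Set $U_i=|e^i_{x_i^*}|+|e^i_{\hat x_i}|$. Parts 1 and 2 of Proposition 4.2 give $\|U_i\|_4\le2\eta_i$. If $x_i^*$ is eliminated, then $f_i^*-f(\hat x_i)\le U_i-\gamma_i$. Hence

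$$\mathbb E(f_i^*-f_{i+1}^*)\le\mathbb E(U_i-\gamma_i)_+\le\frac{\mathbb EU_i^4}{\gamma_i^3}\le16\gamma_I2^{-(I-i)/3}.$$

Also $f_I^*-f(\hat x_I)\le U_I$. The first term of (11) therefore has expectation at most $CT\epsilon_T$.

For the second term, condition on the data $\mathcal F_i$ available before phase $i$. If $i\ge1$ and $x\in A_i$, then

$$f_i^*-f(x)\le\gamma_{i-1}+|e^{i-1}_x|+|e^{i-1}_{x^*_{i-1}}|.$$

Let $F_i$ be the conditional $L^2$ norm of the last term, and let $F_0=0$. Part 2 gives $\mathbb EF_i\le2\gamma_i$. By part 1, the conditional $L^2$ norm of $(f_i^*-f(x))_+$ is at most $\kappa_x(4+F_i/\gamma_i)$. The same bound holds if $i=0$ or $x\notin A_i$, because then $\kappa_x=1$.

Conditional Cauchy–Schwarz, part 3 and (3) now give

$$\mathbb E\sum_xn_{i,x}\big(f_i^*-f(x)\big)_+\le\frac{C\Psi(\gamma_i)}{\eta_i^2}\le C2^{-(I-i)/3}\frac{\Psi(\gamma_I)}{\gamma_I^2}\le C2^{-(I-i)/3}T\epsilon_T .$$

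Summing over $i$ bounds the Bayesian regret by $CT\epsilon_T+2M$ for every finitely supported prior.

**Removing the prior.** We use the minimax theorem of Fan [1953] in the following form. Suppose a real function on a product of two convex sets is affine in each argument and continuous in the first, which ranges over a compact Hausdorff set. Then the minimum over the first argument and the supremum over the second can be exchanged.

Describe a policy by the probabilities $\pi_t(a_1,\dots,a_t;Y_1,\dots,Y_{t-1})$ that it chooses the pairs $a_1,\dots,a_t$ when given these answers. Up to null sets, policies correspond exactly to nonnegative families with $\pi_0=1$ and $\sum_{a_t}\pi_t=\pi_{t-1}$. These families form a convex, weak\*-compact subset of a finite product of $L^\infty$ spaces. Under a finitely supported prior, the expected regret is a finite sum of integrals of the $\pi_t$ against Gaussian densities. It is therefore affine and continuous in the policy, and affine in the prior. The minimax theorem gives $R_T^*\le CT\epsilon_T+2M$. ∎

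### B.4 PROOFS OF THE COROLLARIES

By (3), determining $\Psi$ up to constant factors determines $\epsilon_T$ up to constant factors.

*Proof of Corollary 5.1.* We show that

$$\Psi(\epsilon)\asymp\epsilon\Sigma+\min\{\epsilon D_{\rm pair}^2,D_{\rm cal}^2\}.\tag{12}$$

Given $S$, join each of its inputs to its better source with unit conductance, at total price at most $\epsilon\Sigma$. If both sources are used, connect them in one of two ways. Joining both to the input that attains $D_{\rm cal}$ costs at most $D_{\rm cal}^2$. Alternatively, take one input of $S$ assigned to each source and join these two inputs to a common source, at price at most $\epsilon D_{\rm pair}^2$. With unit conductances, all resistances on $S$ are at most $6$. This proves the upper bound in (12).

For $S=\mathcal X$, feasibility requires total conductance at least $1$ at every input, so $\Psi\ge\epsilon\Sigma$. Next let $S$ be a pair attaining $D_{\rm pair}$. A shortest path between its points either uses one source or passes through both edges at a third input. Its length is at least $\min\{\sqrt\epsilon D_{\rm pair},D_{\rm cal}\}$, and (4) completes (12). Solving (2) and applying Theorem 4.3, with $M\le2K$ and $R_T\le2T$, gives the result. ∎

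*Proof of Corollary 5.2.* For $s=1,2,4,\dots,m/2$, put

$$\psi_s=(m/s)^k\min\{\epsilon s^{2\alpha},s^2\}.$$

We show that $\max_s\psi_s\lesssim\Psi(\epsilon)\lesssim(\sum_s\sqrt{\psi_s})^2$.

For the lower bound, let $S$ be a subgrid of spacing $s$. Consider a path between two points of $S$ with no other point of $S$ on it. The displacements $\|x-j\|_\infty$ of its edges sum to at least $s$. Either an end edge has displacement at least $s/3$, or the other edges, which have price $1$, have total displacement at least $s/3$. The path thus has length at least $\min\{\sqrt\epsilon(s/3)^\alpha,s/3\}$. Now apply (4).

For the upper bound, keep only the pairs $(x,j)$ for which $\|x-j\|_\infty\le1$ or $j$ is the lowest corner of a dyadic cube containing $x$. These $O(K\log K)$ pairs form a connected graph. Given $S$, choose a representative in $S$ from each dyadic cube that meets it.

The representative of a cube of side $s$ is within distance $O(\min\{\sqrt\epsilon s^\alpha,s\})$ of its parent's representative, either through the parent's corner source or by unit steps. Join the two with conductance $W/\sqrt{\psi_s}$, where $W=\sum_s\sqrt{\psi_s}$. All resistances on $S$ are at most $2$, and the cost is $O(W^2)$.

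If $2\alpha<k$, the $\psi_s$ decrease geometrically, so $\Psi\asymp K\epsilon$. If $2\alpha>k$, they increase geometrically up to $s=\epsilon^{-1/(2\alpha-2)}$ and decrease geometrically afterwards. Hence

$$\Psi(\epsilon)\asymp\min\big\{K\epsilon^{(k-2)/(2\alpha-2)},\ \epsilon m^{2\alpha}\big\}.$$

Solving (2) gives the stated rates. Apply the lower bound of Theorem 4.3 to the full profile and its upper bound to the restricted one. The additive term $O(K\log K)$ is absorbed, because the rates are at least $\sqrt{KT}\ge K\log K$. ∎
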